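# A Fourth Moment Proof of the Block Bootstrap Central Limit Theorem for Strongly Mixing Empirical Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that the circular moving blocks bootstrap of the empirical distribution function of a stationary real sequence converges weakly, in probability, to the correct Gaussian limit. The assumptions are $\alpha_n=O(n^{-\nu})$ for some $\nu>1$, and a block size $b\to\infty$ with $b=O(n^\mu)$ for some $\mu<1/2$. This contains the theorem of Kim (1999). The only mixing inequality used is the covariance bound for bounded variables, and tightness follows from a fourth moment summed over a partition.

*Keywords:* Block bootstrap; Covariance inequality; Empirical process; Strong mixing; Weak convergence.

## 1. INTRODUCTION

Resampling single observations discards the serial dependence of a time series. The moving blocks bootstrap (MBB) of Künsch (1989) retains it by resampling stretches of $b$ consecutive observations, where $b$ grows with the sample size $n$. Its validity for empirical processes of weakly dependent sequences has been studied by Bühlmann (1994), Naik-Nimbalkar and Rajarshi (1994), Radulović (1996b, 1998) and Peligrad (1998), among others. Kim (1999) proved validity in probability when the strong mixing coefficients satisfy $\alpha_n=O(n^{-\nu})$ with $1<\nu<2$, and $b\to\infty$ with $b=O(n^\mu)$ for some $\mu<1/[3(3-\nu)]$.

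This note gives a simpler proof of Kim's theorem, and the same proof covers every $\nu>1$ and $\mu<1/2$. The idea is to sum over the cells of a partition before applying the mixing inequality, so that the number of cells does not enter the bound. We take this device, and its proof by random signs, from the treatment of the ordinary empirical process in Rio (2000, Chapter 7). Our contribution is to apply it to squared block sums, which makes a fourth moment sufficient for the bootstrap process.

## 2. PRELIMINARIES AND RESULTS

Let $\{X_i\}_{i\ge1}$ be a strictly stationary real sequence with marginal law $P$. For two $\sigma$-fields, let $\alpha(\mathcal A,\mathcal B)$ be the supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ over $A\in\mathcal A$ and $B\in\mathcal B$. The mixing coefficients are

$$\alpha_h=\sup_{j\ge1}\alpha\big(\sigma(X_i:i\le j),\ \sigma(X_i:i\ge j+h)\big),\qquad h\ge0 .$$

As in Kim (1999), the blocks are circular. For $1\le i\le n$, let $B_i\subset\{1,\dots,n\}$ consist of $i,\dots,i+b-1$, read modulo $n$. Put $k=\lfloor n/b\rfloor$ and $l=kb$. Draw $I_1,\dots,I_k$ uniformly from $\{1,\dots,n\}$, independently of each other and of the data. Define

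$$P_n=\frac1n\sum_{j=1}^n\delta_{X_j},\qquad \hat P_n=\frac1l\sum_{r=1}^k\sum_{j\in B_{I_r}}\delta_{X_j},$$

$$Z_n=\sqrt n\,(P_n-P),\qquad Z_n^*=\sqrt l\,(\hat P_n-P_n).$$

We identify a set with its indicator and abbreviate $Z_n^*((-\infty,t])$ to $Z_n^*(t)$, and likewise for $Z_n$. Both processes then lie in $\ell^\infty(\mathbb R)$, whose supremum norm is written $\|\cdot\|$. The symbols $E^*$ and $\mathrm{Var}^*$ are conditional on the data, while $E$ averages over both the data and the resampling.

The limit process will have covariance

$$\Gamma(f,g)=\lim_{n\to\infty}\mathrm{Cov}\big(Z_n(f),Z_n(g)\big). \tag{2.1}$$

Following Giné and Zinn (1990), we say that $Z_n^*$ converges weakly to $G$ in probability if

$$d_{BL}(Z_n^*,G):=\sup_\phi\,|E^*\phi(Z_n^*)-E\phi(G)|\to0\quad\text{in outer probability},$$

where $\phi$ ranges over the 1-Lipschitz functions from $\ell^\infty(\mathbb R)$ to $[-1,1]$.

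**Theorem 2.1.** *Let $\{X_i\}$ be a strictly stationary real sequence with $\alpha_n=O(n^{-\nu})$ for some $\nu>1$. Suppose that $b=b_n\to\infty$ and $b=O(n^\mu)$ for some $0<\mu<1/2$. Then there is a tight centered Gaussian process $G_P$ in $\ell^\infty(\mathbb R)$ with covariance (2.1), and $Z_n^*$ converges weakly to $G_P$ in probability.*

Since $1/[3(3-\nu)]<1/3$ for $1<\nu<2$, this includes Theorem 2.1 of Kim (1999), where $b\to\infty$ is part of the definition of the MBB. Kim takes $l=n$. Filling the resample up to length $n$ multiplies $Z_n^*$ by $\sqrt{l/n}\to1$ and adds a term of norm at most $b/\sqrt n\to0$, so the conclusion is unaffected. By Rio (2000, Theorem 7.2), $Z_n$ also converges weakly to $G_P$ under our mixing condition, so the theorem says that the bootstrap is valid. We do not use Rio's theorem in the proof.

The range of block sizes does not shrink as $\nu\downarrow1$, and it always contains the familiar order $n^{1/3}$. Bühlmann (1994) allows $\mu<1/2$ under much faster mixing. Peligrad (1998, Theorem 2.3) allows every $\nu>1$, for a continuous marginal and suitably regular block sizes lying between a positive power of $n$ and $n^{1/3-\epsilon}$. Those two results give almost sure convergence, which we do not claim.

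## 3. PROOF OF THEOREM

The proofs of Radulović (1998), Peligrad (1998) and Kim (1999) control the bootstrap variance uniformly over intervals. Kim does this with Yokoyama's moment inequality and several nets. He then appeals to the chaining arguments of Radulović (1996b, 1998) and to the bootstrap central limit theorem for the mean (Radulović, 1996a). The proof below needs no uniform law of large numbers and none of these results. Its main estimate is Lemma 3.3. The dyadic decomposition that follows is classical; see Rio (2000, Chapter 7), and Tewes (2016) for its use with unconditional moments of a block bootstrap process.

We use the covariance inequality of Ibragimov (1962): if $\xi$ is $\mathcal A$-measurable and $\eta$ is $\mathcal B$-measurable, then

$$|\mathrm{Cov}(\xi,\eta)|\le4\,\alpha(\mathcal A,\mathcal B)\,\|\xi\|_\infty\|\eta\|_\infty. \tag{3.1}$$

Rio's device extends it to sums.

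**Lemma 3.1.** *Let $\xi_1,\dots,\xi_N$ be $\mathcal A$-measurable and $\eta_1,\dots,\eta_N$ be $\mathcal B$-measurable, with $\sum_p|\xi_p|\le a$ and $\sum_p|\eta_p|\le a$. Then*

$$\sum_p|\mathrm{Cov}(\xi_p,\eta_p)|\le4a^2\alpha(\mathcal A,\mathcal B).$$

**Proof.** By changing the signs of some $\eta_p$, we may assume that every $\mathrm{Cov}(\xi_p,\eta_p)$ is nonnegative. The left side is then the average of $\mathrm{Cov}(\sum_p\epsilon_p\xi_p,\sum_p\epsilon_p\eta_p)$ over $\epsilon\in\{-1,1\}^N$. Apply (3.1) for each $\epsilon$. □

Until the last step of the proof, we assume that $P$ is uniform on $(0,1)$ and index the processes by $t\in[0,1]$. Fix $0<\theta<1-1/\nu$. Constants $C$ depend only on $\theta$ and the mixing coefficients. For a bounded Borel function $f$, put

$$Y_i(f)=\frac1{\sqrt b}\sum_{j\in B_i}\big(f(X_j)-Pf\big),\qquad V(f)=\frac1n\sum_{i=1}^nY_i(f)^2,$$

$$\gamma(f)=\sum_{h\in\mathbb Z}\big|\mathrm{Cov}\big(f(X_1),f(X_{1+|h|})\big)\big| .$$

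For any finite set $J$ of indices, $\mathrm{Var}\sum_{j\in J}f(X_j)\le|J|\,\gamma(f)$. Hence

$$EY_i(f)^2\le\gamma(f),\qquad EV(f)\le\gamma(f),\qquad EZ_n(f)^2\le\gamma(f). \tag{3.2}$$

For an interval $A$, (3.1) and $(1-\theta)\nu>1$ give

$$\gamma(A)\le\sum_{h\in\mathbb Z}\min\{P(A),4\alpha_{|h|}\}\le P(A)^\theta\sum_{h\in\mathbb Z}(4\alpha_{|h|})^{1-\theta}\le CP(A)^\theta. \tag{3.3}$$

**Lemma 3.2.** *If $f$ ranges over a finite family of Borel functions with $\sum_f|f|\le1$, then*

$$\sum_f\gamma(f)\le C\qquad\text{and}\qquad\sum_f\mathrm{Var}\,V(f)\le C\,\frac{b^2}n .$$

**Proof.** Lemma 3.1 bounds the first sum by $4\sum_{h\in\mathbb Z}\alpha_{|h|}$. The second sum equals $n^{-2}\sum_{i,j}c_{ij}$, where

$$c_{ij}=\sum_f\mathrm{Cov}\big(Y_i(f)^2,Y_j(f)^2\big).$$

Since $\sum_f|Y_i(f)|\le2\sqrt b$, we have $\sum_fY_i(f)^2\le4b$.

There are at most $4nb$ pairs $(i,j)$ for which $|i-j|<b$ or one of the two blocks wraps around. For these, (3.2) gives

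$$c_{ij}\le\sum_fE\big[Y_i(f)^2Y_j(f)^2\big]\le4b\sum_f\gamma(f)\le Cb .$$

For any other pair, the blocks are separated by the lag $h=|i-j|-b+1\ge1$, and Lemma 3.1 with $a=4b$ gives $c_{ij}\le64b^2\alpha_h$. Each lag occurs for at most $2n$ pairs. As $\sum_h\alpha_h<\infty$, we obtain $\sum_{i,j}c_{ij}\le Cnb^2$. □

Let $\mathcal D_m$ be the partition of $(0,1]$ into the $2^m$ cells $((j-1)2^{-m},j2^{-m}]$.

**Lemma 3.3.** *For every $m\ge0$,*

$$E\sum_{A\in\mathcal D_m}Z_n^*(A)^4\le C\Big(2^{-\theta m}+\frac{b^2}n\Big).$$

**Proof.** Each index lies in exactly $b$ blocks, so $E^*Y_{I_r}(f)=\sqrt{b/n}\,Z_n(f)$. Therefore

$$Z_n^*(f)=\frac1{\sqrt k}\sum_{r=1}^k\zeta_r,\qquad \zeta_r=\frac1{\sqrt b}\sum_{j\in B_{I_r}}\big(f(X_j)-P_nf\big)=Y_{I_r}(f)-E^*Y_{I_r}(f). \tag{3.4}$$

Given the data, the $\zeta_r$ are independent, identically distributed and centered, with

$$\mathrm{Var}^*Z_n^*(f)=E^*\zeta_1^2=V(f)-\frac bnZ_n(f)^2. \tag{3.5}$$

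For $f=1_A$ we have $|\zeta_r|\le\sqrt b$, and so

$$E^*Z_n^*(A)^4\le3(E^*\zeta_1^2)^2+\frac1kE^*\zeta_1^4\le3V(A)^2+\frac bkV(A).$$

Taking expectations and using (3.2) and $k\ge n/(2b)$, we get

$$EZ_n^*(A)^4\le3\,\mathrm{Var}\,V(A)+\Big(3\gamma(A)+\frac{2b^2}n\Big)\gamma(A).$$

By (3.3), the bracket is at most $C(2^{-\theta m}+b^2/n)$. Sum over $A\in\mathcal D_m$ and apply Lemma 3.2. □

The last lemma shows that about $2\log_2 n$ dyadic levels are enough.

**Lemma 3.4.** *Let $L=\lceil2\log_2n\rceil$ and $K_n=\max_{A\in\mathcal D_L}nP_n(A)$. Then $EK_n=o(\sqrt n)$.*

**Proof.** Let $N$ count the ordered pairs $i,j\le n$ such that $|i-j|\ge b$ and $X_i,X_j$ share a cell of $\mathcal D_L$. By Lemma 3.1, the probability that $X_i$ and $X_j$ share a cell is

$$\sum_{A\in\mathcal D_L}E\big[1_A(X_i)1_A(X_j)\big]\le2^{-L}+4\alpha_{|i-j|}.$$

Since $b\to\infty$, it follows that $EN\le1+8n\sum_{h\ge b}\alpha_h=o(n)$. The fullest cell alone contributes at least $K_n(K_n-2b)$ pairs, so $K_n\le2b+\sqrt N$. Thus $EK_n\le2b+\sqrt{EN}=o(\sqrt n)$. □

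**Proof of Theorem 2.1.**

*Step 1: approximation on a grid.* Put $\pi_m(t)=2^{-m}\lfloor2^mt\rfloor$ and $\Delta_m=\max_{A\in\mathcal D_m}|Z_n^*(A)|$. The interval $(\pi_{m-1}(t),\pi_m(t)]$ is either empty or a cell of $\mathcal D_m$. The remaining interval $J=(\pi_L(t),t]$ lies in a cell $A\in\mathcal D_L$. Since $P_n$ and $\hat P_n$ are positive measures,

$$-\sqrt l\,P_n(A)\le Z_n^*(J)\le\sqrt l\,\hat P_n(A)=Z_n^*(A)+\sqrt l\,P_n(A).$$

Hence, for $M<L$,

$$\|Z_n^*-Z_n^*\circ\pi_M\|\le\sum_{m=M+1}^L\Delta_m+\Delta_L+\frac{K_n}{\sqrt n}.$$

By Lemma 3.3, $E\Delta_m\le C\big(2^{-\theta m/4}+(b^2/n)^{1/4}\big)$. Also $L\,(b^2/n)^{1/4}\to0$, because $\mu<1/2$. Together with Lemma 3.4, this yields

$$\limsup_{n\to\infty}E\|Z_n^*-Z_n^*\circ\pi_M\|\le C\,2^{-\theta M/4}. \tag{3.6}$$

*Step 2: convergence on the grid.* For bounded $f$ and $g$, the lagged covariances are absolutely summable by (3.1), so the limit (2.1) exists. Let $G_P$ be a centered Gaussian process on $[0,1]$ with this covariance. By (3.2) and (3.3), $E(G_P(t)-G_P(s))^2\le C|t-s|^\theta$. As the increments are Gaussian, Kolmogorov's criterion lets us take $G_P$ continuous, and hence tight.

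Let $|f|\le1$. The $n-b+1$ blocks that do not wrap around satisfy $EY_i(f)^2=\mathrm{Var}\,Z_b(f)\to\Gamma(f,f)$. The other $b-1$ blocks satisfy (3.2), so $EV(f)\to\Gamma(f,f)$. Lemma 3.2, applied to the single function $f$, gives $\mathrm{Var}\,V(f)\to0$. The last term of (3.5) has mean at most $\gamma(f)b/n\to0$. Consequently

$$\mathrm{Var}^*Z_n^*(f)\to\Gamma(f,f)\quad\text{in probability}.$$

Fix $M$. By polarization, the conditional covariance matrix of $(Z_n^*(j2^{-M}))_{0\le j\le2^M}$ converges in probability to the corresponding matrix for $G_P$. By (3.4), this vector is a sum of conditionally independent centered vectors whose entries are bounded by $\sqrt{b/k}\to0$. The Lindeberg central limit theorem therefore applies along any subsequence on which the matrices converge almost surely. Every subsequence contains such a subsequence, so

$$d_{BL}(Z_n^*\circ\pi_M,\,G_P\circ\pi_M)\to0 \tag{3.7}$$

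in probability. The distance is bounded by 2, so (3.7) also holds in mean.

*Step 3: conclusion for uniform marginals.* By the triangle inequality,

$$d_{BL}(Z_n^*,G_P)\le E^*\|Z_n^*-Z_n^*\circ\pi_M\|+d_{BL}(Z_n^*\circ\pi_M,G_P\circ\pi_M)+E\min\{2,\|G_P-G_P\circ\pi_M\|\}.$$

The right side is measurable. Its mean tends to zero as first $n\to\infty$ and then $M\to\infty$, by (3.6), (3.7) and the continuity of $G_P$. This proves the theorem for uniform $P$.

*Step 4: arbitrary marginals.* Let $F$ be the distribution function of $P$. Take independent uniform variables $W_i$ on $(0,1)$, independent of the data and the resampling, and set

$$U_i=F(X_i-)+W_i\big(F(X_i)-F(X_i-)\big).$$

This is the usual distributional transform: $U_i$ is uniform and $X_i=F^{-1}(U_i)$ almost surely (Rüschendorf, 2009). So, almost surely, $X_i\le t$ is equivalent to $U_i\le F(t)$ for all $i$ and $t$.

The sequence $\{U_i\}$ is stationary. For $h\ge1$, an event in $\sigma(U_i:i\le j)$ and an event in $\sigma(U_i:i\ge j+h)$ are conditionally independent given $\{X_i\}$. Their conditional probabilities are functions of $(X_i)_{i\le j}$ and $(X_i)_{i\ge j+h}$ respectively. By (3.1), the mixing coefficients of $\{U_i\}$ are at most $4\alpha_h$, so Steps 1–3 apply to it.

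Mark the processes built from $\{U_i\}$ by a superscript $U$, and use the same $I_1,\dots,I_k$ for both sequences. Then $Z_n=Z_n^U\circ F$ and $Z_n^*=Z_n^{*U}\circ F$. The map $z\mapsto z\circ F$ is linear and 1-Lipschitz from $\ell^\infty([0,1])$ to $\ell^\infty(\mathbb R)$. Hence $G_P=G^U\circ F$ is a tight centered Gaussian process with covariance (2.1), and almost surely

$$d_{BL}(Z_n^*,G_P)\le d_{BL}(Z_n^{*U},G^U).$$

The left side does not depend on the $W_i$. Integrating the bound of Step 3 over them completes the proof. □

## REFERENCES

Bühlmann, P. (1994). "Blockwise bootstrapped empirical process for stationary sequences," *The Annals of Statistics*, **22**, 995–1012.

Giné, E. and Zinn, J. (1990). "Bootstrapping general empirical measures," *The Annals of Probability*, **18**, 851–869.

Ibragimov, I. A. (1962). "Some limit theorems for stationary processes," *Theory of Probability and its Applications*, **7**, 349–382.

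Kim, T. Y. (1999). "Block bootstrapped empirical process for dependent sequences," *Journal of the Korean Statistical Society*, **28**, 253–264.

Künsch, H. R. (1989). "The jackknife and the bootstrap for general stationary observations," *The Annals of Statistics*, **17**, 1217–1241.

Naik-Nimbalkar, U. V. and Rajarshi, M. B. (1994). "Validity of blockwise bootstrap for empirical processes with stationary observations," *The Annals of Statistics*, **22**, 980–994.

Peligrad, M. (1998). "On the blockwise bootstrap for empirical processes for stationary sequences," *The Annals of Probability*, **26**, 877–901.

Radulović, D. (1996a). "The bootstrap of the mean for strong mixing sequences under minimal conditions," *Statistics and Probability Letters*, **28**, 65–72.

Radulović, D. (1996b). "The bootstrap for empirical processes based on stationary observations," *Stochastic Processes and their Applications*, **65**, 259–279.

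Radulović, D. (1998). "The bootstrap of empirical processes for α-mixing sequences," in *High Dimensional Probability*, Progress in Probability, Birkhäuser, Basel.

Rio, E. (2000). *Théorie asymptotique des processus aléatoires faiblement dépendants*, Springer, Berlin.

Rüschendorf, L. (2009). "On the distributional transform, Sklar's theorem, and the empirical copula process," *Journal of Statistical Planning and Inference*, **139**, 3921–3927.

Tewes, J. (2016). "Block bootstrap for the empirical process of long-range dependent data," arXiv:1601.01122.
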